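# Stationary points in sparse and risk diversification portfolio selection: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The JMV model of Li and Zhang adds a risk diversification penalty and a sparsity penalty to the mean-variance objective. Their main theorem states that every KKT point is a local minimizer when the two regularization parameters satisfy certain bounds. We show that this statement is false, so it cannot be proved at full strength: a two-asset instance satisfies every hypothesis and has a KKT point that is a strict local maximizer. We then prove a corrected theorem by comparing the objective with a single quadratic function. The correction adds a curvature constant to the bound on the diversification parameter, and requires the eigenvalue bounds to cover all assets with zero multiplier. The new bound is sharp when the sparsity penalty is absent and the curvature constant is positive. The accompanying claim of linear convergence for the accelerated proximal gradient (APG) algorithm is also false. We prove it when the corrected condition holds strictly at an accumulation point and the step constants are valid on a region containing the extrapolated points.

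**Keywords** Sparse portfolio selection · Marginal risk · Local optimality · Counterexample · Linear convergence

## 1 Introduction

A mean-variance portfolio [9] may place most of its risk on a few assets, while a portfolio that spreads risk widely is expensive to manage. Penalty terms can balance the two concerns, but they usually destroy convexity. It then matters whether the stationary points found by first-order methods are minimizers at all.

Zhu et al. [12] measured the marginal risk of each asset by decomposing the covariance matrix. Bai et al. [1] studied a nonconvex least-squares model for equalizing risk contributions, and Wu et al. [11] combined risk parity with sparsity. Li and Zhang [6] proposed the JMV model, which joins a least-squares penalty on the marginal risks to the piecewise quadratic sparsity penalty of [4]. Their Theorem 1 asserts that stationary points are local minimizers under two parameter bounds. Their Theorem 2 asserts that the algorithm of Wen et al. [10] then converges linearly to a local minimizer. More recently, Li et al. [5] reported local and global optimality conditions for the model without the sparsity penalty. We have seen only the abstract and summary of [5], and make no claim about its exact hypotheses.

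The aim of this paper was a simpler proof of [6, Theorem 1]. That aim cannot be met as posed, because the theorem is false. Our contributions are the following.

First, we disprove the theorem by evaluating a two-asset objective at three points. The example allows a positive definite covariance matrix, strict parameter inequalities, and the rule for the risk target used in the experiments of [6]. Second, we prove the conclusion under corrected hypotheses, and identify cases in which the original constants survive. The proof uses no Hessian, no spectral decomposition of the marginal risks and no second-order optimality theorem. Third, we disprove the convergence theorem and prove it under the strict form of the corrected hypotheses, with suitable step constants.

The tools are not new. Bounding a squared quadratic from below by a tangent is the basic device of canonical duality for quartic problems; see Gao and Wu [3]. The treatment of positive multipliers is familiar from quadratic programming [2, 8]. Our convergence proof uses the potential function of [10] and the error bound strategy of [7, 10]. Every step that we need from these sources is proved below.

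Section 2 fixes the notation. Section 3 contains the counterexample and the corrected theorem, and Sect. 4 treats the algorithm. Section 5 tests the hypotheses on further examples, and Sect. 6 concludes.

## 2 Preliminaries

Consider $n$ risky assets with mean vector $\mu$ and positive semidefinite covariance matrix $\Sigma=(\sigma_{ij})$, where $\sigma_{ii}>0$. Let $e$ be the all-ones vector and $e_i$ the $i$th unit vector. The feasible set is
$$X=\{x\in\mathbb R^n\mid e^\top x=1,\ x\ge0\}.$$

**Definition 1** [12] The marginal risk of asset $i$ is the quadratic form
$$MR_i(x)=x^\top\Sigma_i x=\sigma_{ii}x_i^2+2\sum_{j\ne i}\omega_{ij}\sigma_{ij}x_ix_j,\qquad \omega_{ij}=\frac{\sigma_{ii}}{\sigma_{ii}+\sigma_{jj}},\tag{1}$$
where $\Sigma_i$ is symmetric.

Since $\omega_{ij}+\omega_{ji}=1$, we have $\sum_i\Sigma_i=\Sigma$. Given a risk target $\theta>0$ and weights $w_i>0$, the two penalties on $X$ are
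$$R(x)=\sum_{i=1}^n(MR_i(x)-\theta)^2,\qquad S(x)=2w^\top x-x^\top Wx,$$
where $W=\operatorname{diag}(w_1^2,\dots,w_n^2)$.

For a nonempty index set $E$, let $\sigma$ be the smallest eigenvalue of the principal submatrix $\Sigma_{EE}$, let $\omega=\max_{i\in E}w_i^2$, and put
$$T_E=\{h\in\mathbb R^n\mid e^\top h=0,\ h_i=0\text{ for }i\notin E\}.$$
The norm $\|\cdot\|$ is Euclidean. A sequence converges linearly to $x^*$ if $\|x^k-x^*\|\le C\rho^k$ for some constants $C$ and $0<\rho<1$.

## 3 JMV model and theory

For $\tau,\lambda_1,\lambda_2\ge0$, the model of [6] is
$$\text{JMV}\qquad\min_{x\in X}\ F(x)=x^\top\Sigma x-\tau\mu^\top x+\lambda_1R(x)+\lambda_2S(x).\tag{2}$$
We regard $F$ as a polynomial on $\mathbb R^n$. A point $x^*\in X$ is stationary, or a KKT point, if there are $\nu\in\mathbb R$ and $\phi\in\mathbb R^n$ with
$$\nabla F(x^*)=\nu e+\phi,\qquad\phi\ge0,\qquad\phi^\top x^*=0.\tag{3}$$

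Theorem 1 of [6] takes $E$ to be the complement of $\{i\mid x_i^*=\phi_i=0\}$. It asserts that a stationary point $x^*$ is a local minimizer whenever
$$0\le4\lambda_1\le1/\theta,\qquad0\le2\lambda_2\le\sigma/\omega.\tag{4}$$

### 3.1 A counterexample

**Proposition 1** *Let $n=2$, $\tau=0$, $w=e$, $\lambda_1=6$ and*
$$\Sigma=\begin{pmatrix}d&-(d+1)/10\\-(d+1)/10&1\end{pmatrix},\qquad89\le d<49+20\sqrt6.$$
*Then $\Sigma$ is positive definite. For all $0<\theta\le1/24$ and $0\le2\lambda_2\le\lambda_{\min}(\Sigma)$, the JMV model has a stationary point with positive coordinates that satisfies (4) and is a strict local maximizer on $X$.*

**Proof** The determinant $-(d^2-98d+1)/100$ is positive in the stated range. At $x=(t,1-t)$ the marginal risks are
$$m_1(t)=\frac{d\,t(6t-1)}5,\qquad m_2(t)=\frac{(1-t)(5-6t)}5.\tag{5}$$
Up to an additive constant, $F(t,1-t)$ equals
$$G(t)=(1-12\theta)(m_1+m_2)+6(m_1^2+m_2^2)+2\lambda_2t(1-t).$$
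All three terms are nonnegative on $[0,1]$, and $2\lambda_2\le\sigma_{22}=1$. At $t=0,\frac1{12},\frac16$, the pair $(m_1,m_2)$ equals $(0,1)$, $(-\frac d{120},\frac{99}{120})$, $(0,\frac23)$, respectively. Hence
$$G(0)\le7,\qquad G(\tfrac1{12})\ge\frac{89^2+99^2}{2400}>7,\qquad G(\tfrac16)\le\frac23+\frac83+\frac5{36}<7.$$
So $G$ attains its maximum over $[0,\frac16]$ at an interior point $t^*$. This local maximum is strict because $G$ is a nonconstant polynomial. Since $G'(t^*)=0$, the point $(t^*,1-t^*)$ satisfies (3) with $\phi=0$. Finally, $E=\{1,2\}$ and $\omega=1$, so (4) holds. □

The experiments of [6] set $\theta$ equal to the minimum variance divided by the number of assets in the minimum variance portfolio. Here that rule gives $\theta=5\det\Sigma/(12(d+1))$. Thus
$$\Sigma=\begin{pmatrix}89&-9\\-9&1\end{pmatrix},\qquad\theta=\frac1{27},\qquad\lambda_1=6,\qquad\tau=\lambda_2=0$$
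is a counterexample that obeys the rule. Moreover, this $\theta$ tends to $0$ as $d\uparrow49+20\sqrt6$. Replacing the factor $4$ in (4) by a larger constant therefore does not repair the statement.

The gap in [6] concerns the Hessian term $\sum_iMR_i(x^*)MR_i(h)$. This term is bounded below there by a multiple of $-\|h\|^4$, and then absorbed by taking $h$ small. But the term is quadratic in $h$. By scaling, such a bound holds for small $h$ only in directions where the term is already nonnegative.

### 3.2 The corrected theorem

We keep track of this term through a real number $\gamma$ such that
$$\sum_{i=1}^nMR_i(x^*)\,MR_i(h)\ge-\gamma\,h^\top\Sigma h\qquad\text{for all }h\in T_E.\tag{6}$$
Explicit values of $\gamma$ are given in Proposition 2.

**Theorem 1** *Let $x^*$ be a stationary point, let $E$ be any index set containing $\{i\mid\phi_i=0\}$, and let $\gamma$ satisfy (6). If*
$$\alpha:=1-2\lambda_1(\theta+\gamma)\ge0,\qquad c:=\alpha\sigma-\lambda_2\omega\ge0,\tag{7}$$
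*then $x^*$ is a local minimizer of the JMV model. If moreover $E=\{1,\dots,n\}$, it is a global minimizer. Condition (7) holds in particular when*
$$4\lambda_1(\theta+\gamma)\le1,\qquad2\lambda_2\le\sigma/\omega.\tag{8}$$

**Proof** The function
$$P(x)=F(x)-\lambda_1\sum_i\big(MR_i(x)-MR_i(x^*)\big)^2$$
lies below $F$ and has the same value and gradient at $x^*$. Since $(a-\theta)^2-(a-b)^2=2(b-\theta)a+\theta^2-b^2$, it is a quadratic function, whose quadratic part has the matrix
$$A=(1-2\lambda_1\theta)\Sigma+2\lambda_1\sum_iMR_i(x^*)\Sigma_i-\lambda_2W.$$
Put $B=A-cI$. By (6) and (7), $u^\top Bu\ge0$ for $u\in T_E$. By (3), every $x=x^*+h\in X$ satisfies
$$F(x)-F(x^*)\ge P(x)-P(x^*)=\phi^\top x+c\|h\|^2+h^\top Bh.\tag{9}$$
If $E=\{1,\dots,n\}$, then $h\in T_E$ and all three terms are nonnegative.

Otherwise, fix $j\in E$ and put $s=\sum_{i\notin E}x_i$ and $v=\sum_{i\notin E}x_i(e_i-e_j)$. Outside $E$ we have $\phi_i>0$ and $x_i^*=0$. Hence $h-v\in T_E$ and $\|v\|\le2s\le2\sqrt n\|h\|$. It follows that
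$$h^\top Bh=(h-v)^\top B(h-v)+v^\top B(2h-v)\ge-Cs\|h\|,$$
with $C$ independent of $x$. On the other hand, $\phi^\top x\ge s\min_{i\notin E}\phi_i$. In both cases, therefore, all $x\in X$ near $x^*$ satisfy
$$F(x)-F(x^*)\ge\tfrac12\phi^\top x+c\|x-x^*\|^2\ge0.\tag{10}$$
Finally, (8) gives $\alpha\ge\frac12$ and hence (7). □

Condition (8) with $\gamma=0$ is exactly (4). Under strict complementarity, the index set of [6] is $\{1,\dots,n\}$, which Theorem 1 allows. So if strict complementarity holds and $\gamma=0$ satisfies (6), the original bounds even give global optimality.

**Proposition 2** *Let $x^*\in X$ be supported in $E$. Let $\overline m$ and $\underline m$ be the largest and smallest of the numbers $MR_i(x^*)$, $i\in E$.*

*(i) If $\Sigma_{EE}$ is diagonal, or $\Sigma_{EE}=aI+bee^\top$ with $a,b\ge0$, then (6) holds with $\gamma=0$.*

*(ii) Suppose $\sigma>0$, and put $\kappa=\sigma^{-1}\max_{j\in E}\sum_{k\in E}|\sigma_{jk}|$. Then (6) holds with each of*
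$$\gamma=\frac{\kappa(\overline m-\underline m)-(\overline m+\underline m)}2\qquad\text{and}\qquad\gamma=\kappa\max_{i\in E}\sigma_{ii}.$$

**Proof** Only indices in $E$ contribute to (6), so we restrict all vectors and matrices to $E$.

(i) Here $MR_i(z)$ equals $\sigma_{ii}z_i^2$ or $az_i^2+bz_ie^\top z$. Both expressions are nonnegative for $z=x^*$ and for $z\in T_E$.

(ii) For $p\in\mathbb R$, put $a_i=MR_i(x^*)-p$ and $\eta=\max_{i\in E}|a_i|$. The symmetric matrix $\sum_ia_i\Sigma_i$ has diagonal entries $a_j\sigma_{jj}$ and off-diagonal entries $(\omega_{jk}a_j+\omega_{kj}a_k)\sigma_{jk}$. Its absolute row sums, and hence its spectral norm, are at most $\eta\kappa\sigma$. Thus
$$\sum_iMR_i(x^*)MR_i(h)\ge p\,h^\top\Sigma h-\eta\kappa\sigma\|h\|^2\ge(p-\kappa\eta)\,h^\top\Sigma h.$$
Taking $p=(\overline m+\underline m)/2$ gives the first value. Taking $p=0$ gives the second, because (1) implies
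$$|MR_i(x^*)|\le x_i^*(2-x_i^*)\max_{j\in E}\sigma_{jj}\le\max_{j\in E}\sigma_{jj}.\qquad\square$$

The first value in (ii) is nonpositive when $\kappa(\overline m-\underline m)\le\overline m+\underline m$. The original constants therefore also suffice in Theorem 1 when the marginal risks on $E$ are balanced in this sense. The second value depends only on $\Sigma_{EE}$.

## 4 Accelerated proximal gradient algorithm

### 4.1 APG algorithm for JMV

Let $\Pi_X$ denote the Euclidean projection onto $X$, and let $Y=\{2x-z\mid x,z\in X\}$. The set $Y$ is compact and convex, and contains $X$. Choose $0<l<L$ such that
$$0\preceq\nabla^2F(y)+lI\preceq LI\qquad\text{for all }y\in Y.\tag{11}$$
This is the choice of constants in [6], except that we impose it on $Y$, because extrapolated points can leave $X$.

**Algorithm 1** [6, 10] Take $x^{-1}=x^0\in\mathbb R^n$ and $0\le\beta_k\le\beta:=\sqrt{L/(L+l)}$. For $k=0,1,\dots$, set
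$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\Pi_X\Big(y^k-\frac1L\nabla F(y^k)\Big).$$

For $k\ge2$ we have $x^k\in X$ and $y^k\in Y$. The projection is characterized by
$$\big\langle\nabla F(y^k)+L(x^{k+1}-y^k),\,x^{k+1}-z\big\rangle\le0\qquad\text{for all }z\in X.\tag{12}$$

### 4.2 Convergence of APG algorithm

Condition (4) does not ensure convergence to a local minimizer: started at the maximizer of Proposition 1, the algorithm never moves. Example 4 below shows failure from a whole interval of starting points. The following statement replaces [6, Theorem 2].

**Theorem 2** *Assume (11), and let $\{x^k\}$ be generated by Algorithm 1. Every accumulation point is stationary. If some accumulation point $x^*$ satisfies the hypotheses of Theorem 1 with $c>0$, then $x^*$ is a strict local minimizer and $\{x^k\}$ converges linearly to it.*

**Proof** For $k\ge2$, put
$$d_k=\|x^k-x^{k-1}\|,\qquad r_k=\|x^{k+1}-y^k\|,\qquad H_k=F(x^k)+\tfrac L2d_k^2.$$
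Expanding $F(x^{k+1})$ and $F(x^k)$ about $y^k$ and using (11) gives
$$F(x^{k+1})-F(x^k)\le\langle\nabla F(y^k),x^{k+1}-x^k\rangle+\tfrac{L-l}2r_k^2+\tfrac l2\beta_k^2d_k^2.$$
By (12) with $z=x^k$, the inner product is at most $-\frac L2(r_k^2+d_{k+1}^2-\beta_k^2d_k^2)$. Since $(L+l)\beta_k^2\le L$, we obtain
$$H_{k+1}\le H_k-\tfrac l2r_k^2.\tag{13}$$
As $F$ is bounded on $X$, this gives $r_k\to0$. Then $d_{k+1}\le\beta d_k+r_k$ and $\beta<1$ give $d_k\to0$. Passing to the limit in (12), every accumulation point $\bar x$ satisfies $\langle\nabla F(\bar x),z-\bar x\rangle\ge0$ for all $z\in X$. This is (3) with $\nu=\min_i\partial_iF(\bar x)$.

Now let $x^*$ be as in the statement. It is a strict local minimizer by (10). For $x=x^*+h\in X$, Taylor's formula gives
$$\langle\nabla F(x),h\rangle=2\big(F(x)-F(x^*)\big)-\phi^\top x+O(\|h\|^3).$$
So there is $\epsilon>0$ such that both (10) and $\langle\nabla F(x),h\rangle\ge c\|h\|^2$ hold when $\|h\|\le\epsilon$. Since $\nabla F$ is $L$-Lipschitz on $Y$, (12) with $z=x^*$ yields
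$$c\|x^{k+1}-x^*\|^2\le\langle\nabla F(x^{k+1}),x^{k+1}-x^*\rangle\le2Lr_k\|x^{k+1}-x^*\|\tag{14}$$
whenever $\|x^{k+1}-x^*\|\le\epsilon$.

Choose $K\ge2$ such that $\|x^K-x^*\|\le\epsilon/2$, and such that $d_{k+1}\le\epsilon/2$ and $2Lr_k/c\le\epsilon/2$ for all $k\ge K$. By induction, (14) applies for every $k\ge K$ and gives $\|x^{k+1}-x^*\|\le2Lr_k/c\le\epsilon/2$. Together with (11), this shows that
$$F(x^{k+1})-F(x^*)\le\langle\nabla F(x^{k+1}),x^{k+1}-x^*\rangle+\tfrac l2\|x^{k+1}-x^*\|^2\le C_1r_k^2.$$
Here and below, the $C_i$ are positive constants independent of $k$.

Put $\Delta_k=H_k-F(x^*)$. By (10), $\Delta_k\ge c\|x^k-x^*\|^2+\frac L2d_k^2$ for $k\ge K$. Convexity of the square gives $d_{k+1}^2\le\beta d_k^2+r_k^2/(1-\beta)$. Combining these estimates with (13), we find
$$\Delta_{k+1}\le\beta\Delta_k+C_2r_k^2\le\beta\Delta_k+C_3(\Delta_k-\Delta_{k+1}).$$
Hence $\Delta_{k+1}\le\frac{\beta+C_3}{1+C_3}\Delta_k$. Since $\|x^k-x^*\|^2\le\Delta_k/c$, the convergence is linear. □

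**Corollary 1** *Let $\Sigma$ be positive definite, and compute $\sigma,\omega,\kappa$ with $E=\{1,\dots,n\}$. If*
$$2\lambda_1\big(\theta+\kappa\max_i\sigma_{ii}\big)+\lambda_2\omega/\sigma<1,$$
*then the JMV model has exactly one stationary point, which is its global minimizer. Under (11), Algorithm 1 converges linearly to it from every starting point.*

**Proof** By Proposition 2(ii), every stationary point satisfies (7) with $c>0$. By (9), it is the unique global minimizer. Since $X$ is compact, Theorem 2 applies. □

## 5 Analysis of examples

### 5.1 The hypotheses of Theorem 1

**Example 1 (the index set must be corrected).** Let $n=2$, $\Sigma=I$, $w=(1,2)^\top$, $\tau=\lambda_1=0$ and $\lambda_2=\frac12$. At $x^*=(1,0)^\top$ we have $\nabla F(x^*)=2e$, so $x^*$ is stationary with $\phi=0$. The index set of [6] is $\{1\}$, which gives $\sigma=\omega=1$, and (4) holds. Yet $F(1-t,t)=\frac32-\frac12t^2$. Indices with $x_i^*=\phi_i=0$ therefore cannot be left out of $E$, even when $\lambda_1=0$.

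**Example 2 (condition (7) is sharp when $\lambda_2=0$ and $\gamma>0$).** Let $\lambda_1,\theta,\gamma$ be any positive numbers with $2\lambda_1(\theta+\gamma)>1$. We construct a stationary point that satisfies (6) and is a strict local maximizer.

Choose $0<g<\gamma$ with $2\lambda_1(\theta+g)>1$. Set $\lambda_2=0$, $E=\{1,2\}$ and
$$\Sigma=g\begin{pmatrix}N^2&-N\\-N&2\end{pmatrix},\qquad x^*=\Big(\frac1N,1-\frac1N\Big)^\top,\qquad h=\frac1N(1,-1)^\top.$$
Take $\tau=1$ and $\mu=2\Sigma x^*+\lambda_1\nabla R(x^*)$, so that $\nabla F(x^*)=0$. By (1), as $N\to\infty$,
$$MR_1(x^*+sh)\to g(s^2-1),\qquad MR_2(x^*+sh)\to2g,$$
coefficientwise as polynomials in $s$. Thus $\sum_iMR_i(x^*)MR_i(h)/h^\top\Sigma h\to-g$. Since $h$ spans $T_E$, (6) holds for large $N$. The coefficient of $s^2$ in $F(x^*+sh)$ tends to $g(1-2\lambda_1(\theta+g))<0$, so $x^*$ is a strict local maximizer for large $N$.

**Example 3 (nonnegative covariances do not rescue (4)).** Let $n=2N+1$, and let $\Sigma$ be block diagonal with blocks $\frac12(I+ee^\top)$ of size $N+1$ and $I$ of size $N$. Set $\theta=1/N$, $\lambda_1=128$ and $\lambda_2=0$. Then (4) holds for $N\ge512$.

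Let $x(s)$ give weight $(1+s)/8$ to the first asset, $(1-3s)/(4N)$ to each of the next $N$, and $5(1+s)/(8N)$ to each of the last $N$. This point is feasible for small $|s|$. Choose $\tau$ and $\mu$ as in Example 2, so that $x(0)$ is stationary.

We have $MR_1(x(s))=(1-s^2)/32$, while the other marginal risks have coefficients that are uniformly $O(1/N)$. The coefficient of $s^2$ therefore tends to $-\frac1{512}$ in $R(x(s))$, and to $\frac{13}{64}$ in $x(s)^\top\Sigma x(s)$. In $F(x(s))$ it tends to $-\frac3{64}$. Hence $x(0)$ is not a local minimizer for large $N$.

### 5.2 The convergence claim

**Example 4 (sublinear convergence to a non-minimizer under (4)).** In Proposition 1 take $d=89$, $\theta=\frac1{27}$ and $\lambda_2=0$, but let $\lambda_1$ vary in $[0,6]$. Condition (4) holds throughout. With $m_1,m_2$ as in (5), the derivative of $F(t,1-t)$ is
$$p(t)=\Big(1-\frac{2\lambda_1}{27}\Big)(216t-20)+2\lambda_1(m_1m_1'+m_2m_2').$$
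At both ends of $J=[0,\frac1{12}]$ we have $m_1m_1'=0$ and $m_2m_2'<0$, so $p<0$ there. The number $\max_Jp$ is negative for $\lambda_1=0$. It is positive for $\lambda_1=6$, because $G(\frac1{12})>G(0)$.

By continuity, we may fix $\lambda_1\in(0,6)$ with $\max_Jp=0$. Let $t^*$ be the smallest zero of $p$ in $J$. It is an interior point, so $p'(t^*)=0$. Since $F(t,1-t)$ is strictly decreasing on $J$, the point $(t^*,1-t^*)$ is not a local minimizer.

Run Algorithm 1 with $\beta_k=0$ from $(t_0,1-t_0)$, where $0\le t_0<t^*$. By (11), $p'<2L$, so $\psi(t)=t-p(t)/(2L)$ is strictly increasing on $J$. Hence $t<\psi(t)<t^*$ on $[0,t^*)$. The iterates $(t_k,1-t_k)$ therefore satisfy $t_{k+1}=\psi(t_k)$, and $t_k$ increases to $t^*$. However,
$$\frac{t^*-t_{k+1}}{t^*-t_k}\longrightarrow\psi'(t^*)=1,$$
so the convergence is not linear. Both conclusions of [6, Theorem 2] fail.

## 6 Conclusion

The bounds (4) guarantee neither that stationary points of the JMV model are local minimizers nor that the APG algorithm converges linearly. Local optimality is restored by replacing $\theta$ with $\theta+\gamma$, where $\gamma$ satisfies (6), and by including every index with zero multiplier in $E$. A single quadratic lower bound then proves the result. Under (11), the same estimate yields linear convergence when the corrected condition holds strictly at an accumulation point. These findings concern the theoretical guarantees of [6]; we have not examined its empirical results.

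## References

1. Bai, X., Scheinberg, K., Tütüncü, R.: Least-squares approach to risk parity in portfolio selection. *Quant. Finance* **16**(3), 357–376 (2016)
2. Contesse, L.: Une caractérisation complète des minima locaux en programmation quadratique. *Numer. Math.* **34**, 315–332 (1980)
3. Gao, D.Y., Wu, C.: On the triality theory for a quartic polynomial optimization problem. arXiv:1110.0293 (2011)
4. Li, Q., Bai, Y.Q., Yu, C.J., Yuan, Y.X.: A new piecewise quadratic approximation approach for $\ell_0$ norm minimization problem. *Sci. China Math.* **62**(1), 185–204 (2019)
5. Li, Q., Kou, A., Lin, H.: Optimality, sparsity and regularization parameter analysis for a risk diversification portfolio selection model. *J. Comput. Finance*, https://www.risk.net/node/7963958
6. Li, Q., Zhang, W.: Sparse and risk diversification portfolio selection. *Optim. Lett.*, published online 31 July 2022
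7. Luo, Z.Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* **46**, 157–178 (1993)
8. Majthay, A.: Optimality conditions for quadratic programming. *Math. Program.* **1**, 359–365 (1971)
9. Markowitz, H.: Portfolio selection. *J. Finance* **7**(1), 77–91 (1952)
10. Wen, B., Chen, X.J., Pong, T.K.: Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. *SIAM J. Optim.* **27**(1), 124–145 (2017)
11. Wu, L., Feng, Y., Palomar, D.P.: General sparse risk parity portfolio design via successive convex optimization. *Signal Process.* **170**, 107433 (2020)
12. Zhu, S.S., Li, D., Sun, X.L.: Portfolio selection with marginal risk control. *J. Comput. Finance* **14**(1), 3–28 (2010)
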